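# Sketch Placement Decides Whether Black-Box Sampling Can Be Accelerated in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient noise proportional to the gradient does not prevent Nesterov acceleration in optimization. We prove that it prevents acceleration in sampling unless it is suitably placed. Consider targets $e^{-V}$ on $\mathbb R^d$ with a known mode, where the Hessian is Lipschitz and equals a matrix $Q$ of condition number $\kappa$. Assume that the Hessian stays within a constant factor of $Q$ everywhere. An algorithm sees only $Q^{s/2}PQ^{-s/2}\nabla V(x)$, where $s\in[0,1]$ and $P$ is the Gram matrix of a fresh, hidden Gaussian sketch with $m\le d$ rows. For bounded $d/m$, large $d$, and a fixed small target-normalized $W_2$ error per coordinate, the optimal number of queries is $\Theta(\kappa^{\max\{1/2,\,1-s\}})$. Sketching the completed gradient therefore costs $\Theta(\kappa)$, and sketching a square-root factor costs $\Theta(\sqrt\kappa)$. Gaussian targets cost $O(\sqrt\kappa)$ for every placement. We also treat general smooth strongly log-concave targets with a known mode and relative gradient variance $\omega\ge1$. In high dimension, stochastic gradient Langevin dynamics is minimax optimal on this class up to a constant factor.

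## 1 Introduction

Momentum reduces the cost of smooth strongly convex minimization from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number. Recent work obtains the same dependence for sampling with exact gradients. We ask whether it survives when the gradient is replaced by a sketched, unbiased estimate.

Let $\pi\propto e^{-V}$, and let $Q$ be the Hessian of $V$ at its minimizer. Each query draws a new $m\times d$ matrix $S$ of independent $\mathcal N(0,1/m)$ variables and returns

$$g_s(x)=Q^{s/2}PQ^{-s/2}\nabla V(x),\qquad P=S^\top S,\qquad 0\le s\le1. \tag{1}$$

For quadratic $V$, the cases $s=0$ and $s=1$ are Models A and B of Paek [15]. That paper shows that the two Langevin chains share a stability region but have different stationary errors. It leaves open whether a better algorithm can make up for a bad placement.

Write $|x|_A^2=x^\top Ax$. The estimate (1) is unbiased, and

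$$\operatorname{Cov}(g_s)=\frac1m\left[\nabla V\nabla V^\top+|\nabla V|_{Q^{-s}}^2\,Q^s\right]\preceq\frac2m|\nabla V|_{Q^{-s}}^2\,Q^s. \tag{2}$$

The noise vanishes at the mode, so an optimizer escapes it by converging. A sampler cannot always do so. A force may act on the flat coordinates only when the stiff coordinates have their typical size, and there the noise is large. In a direction of curvature $1/\kappa$, a force of size $\kappa^{-1/2}$ must then be detected under noise of variance $(d/m)\kappa^{-s}$.

We show that this obstruction determines the complexity. Suppose that the mode is known, the Hessian is Lipschitz there and comparable to $Q$ everywhere, and the algorithm sees $g_s$ but not $S$. Fix a small error per coordinate and a bound on $d/m$. In high dimension, the optimal number of queries over all adaptive randomized algorithms is

$$\Theta\big(\kappa^{\max\{1/2,\,1-s\}}\big) \tag{3}$$

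(Corollary 4.3). Full acceleration is possible exactly when $s\ge1/2$. Gaussian targets do not reveal this threshold, since they cost $O(\sqrt\kappa)$ for every $s$ (Theorem 2.2).

The obstruction is not specific to sketches. Model A satisfies the strong growth condition

$$\mathbb E\,g(x)=\nabla V(x),\qquad \mathbb E|g(x)-\nabla V(x)|^2\le\omega|\nabla V(x)|^2 \tag{4}$$

with $\omega=(d+1)/m$. Under (4) with $\omega\ge1$, minimization to relative accuracy $\varepsilon$ takes $O(\omega\sqrt\kappa\log(1/\varepsilon))$ queries [18]. Theorem 5.1 shows that sampling to small normalized error $\varepsilon$ takes $\Theta(\omega\kappa/\varepsilon^2)$ queries in high dimension, even when the minimizer is given. The lower bound holds for finite sums with exact access to the components, so variance reduction does not help.

**Relation to existing results.** Lu [12] proves accelerated entropy decay for kinetic Langevin dynamics, and Chen, Chewi, Lu, and Zhang [3] give an accelerated sampler from a warm start. Both use exact gradients. Chewi et al. [4] prove lower bounds of order $\sqrt\kappa$ for Gaussian sampling in total variation. Sharma [16] excludes acceleration for samplers with heavy-ball structure, whereas our bounds apply to every algorithm.

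Lower bounds for stochastic gradient sampling appear in [1, 2, 14]. They allow noise that does not vanish at the mode, which also prevents linear convergence in optimization. Talwar [17] gives computational separations between sampling and optimization for nonconvex potentials. We know of no earlier proof that, for a single oracle class, convex optimization accelerates and log-concave sampling cannot.

Several tools are borrowed. Averaged momentum methods for noisy quadratics are analyzed in [5, 9], and resolvent quadrature for matrix roots in [8]. Lemma 3.1 is due to Durmus, Majewski, and Miasojedow [6]. Section 4 uses the integration by parts behind the van Trees inequality [7]. Section 5 hides small correlations by truncation, as in Woodworth and Srebro [19].

## 2 Models and the common cost of Gaussian sampling

Fix $\kappa=1/\mu\ge1$, $\Gamma\ge2$, $L\ge2$, and $1\le m\le d$. Let $\mathcal V$ consist of the functions $V\in C^2(\mathbb R^d)$ with $\nabla V(0)=0$ for which $Q=\nabla^2V(0)$ satisfies

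$$\mu I\preceq Q\preceq I,\qquad \Gamma^{-1}Q\preceq\nabla^2V(x)\preceq\Gamma Q,\qquad\|\nabla^2V(x)-Q\|\le L|x|. \tag{5}$$

The constant $L$ sets a probing radius and enters none of the query counts.

An algorithm knows these parameters and $s$, but neither $V$ nor $Q$. It makes at most $n$ adaptive queries to (1), with unrestricted computation and randomness, and outputs a point with law $\nu$. Its target-normalized error per coordinate is

$$\operatorname{err}(\nu)=d^{-1/2}\,W_{2,Q}(\nu,\pi),$$

where $W_{2,Q}$ is the Wasserstein distance for the norm $|\cdot|_Q$. Let $N_s(\varepsilon)$ be the least $n$ for which some algorithm has error at most $\varepsilon$ throughout $\mathcal V$.

For a random vector, write $\|X\|_A=(\mathbb E|X|_A^2)^{1/2}$. The constants $c,C$ are positive, and absolute unless they carry subscripts.

**Lemma 2.1 (Resolvents).** *Suppose $V(x)=\frac12x^\top Qx$. Let $\gamma\ge0$, $x_*=(Q+\gamma I)^{-1}f$, and $q^2=(\mu+\gamma)/(1+\gamma)$. For every integer $T\ge1$, one can use $\lceil72d/m\rceil T$ queries to compute $\bar x$ with*

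$$\mathbb E\bar x=(I-R)x_*,\qquad\|\bar x-\mathbb E\bar x\|_Q\le\frac{4}{\sqrt T}(\mu+\gamma)^{(s-1)/2}|x_*|_{Q^{2-s}}, \tag{6}$$

*where $R$ is a function of $Q$ and $\|R\|\le2/(qT)$.*

*Proof.* Let $\bar g$ be an average of $\lceil72d/m\rceil$ queries, and put $\rho=(1-q)/(1+q)$. From $x_0=x_{-1}=0$, run

$$y_t=(1+\rho)x_t-\rho x_{t-1},\qquad x_{t+1}=y_t-\frac{\bar g(y_t)+\gamma y_t-f}{1+\gamma}.$$

Return the average $\bar x$ of $x_1,\dots,x_T$. By (2), the errors $\zeta_t=\bar g(y_t)-Qy_t$ are martingale differences with conditional covariance at most $|y_t|^2_{Q^{2-s}}Q^s/(36d)$.

For $a\in[q^2,1]$, let $G_t$ and $R_t$ solve

$$u_{t+1}=(1-a)\big((1+\rho)u_t-\rho u_{t-1}\big)$$

with $(G_{-1},G_0)=(0,1)$ and $R_{-1}=R_0=1$. Then $a\sum_{j<t}G_j=1-R_t$. Evaluating these polynomials at the matrix $(Q+\gamma I)/(1+\gamma)$ gives

$$x_t=(I-R_t)x_*-\frac1{1+\gamma}\sum_{j<t}G_{t-1-j}\,\zeta_j. \tag{7}$$

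The scalar recursion has discriminant $(1-a)(1+\rho)^2(q^2-a)\le0$. Its roots are therefore $\sqrt p\,e^{\pm i\vartheta}$, with $p=(1-a)\rho\le(1-q)^2$. Solving it gives

$$R_t=p^{t/2}\Big(\cos t\vartheta+q\cos\vartheta\,\frac{\sin t\vartheta}{\sin\vartheta}\Big),$$

with degenerate cases read by continuity. Hence $|R_t|\le(1+qt)(1-q)^t\le1$ and $\sum_{t\ge1}|R_t|\le2/q$. This proves the claim about the mean.

The variance formula for a second-order autoregression gives

$$\sum_{t\ge0}G_t^2=\frac{1+p}{(1-p)\,a\,[1+p+(1-a)(1+\rho)]}\le\frac1{a^2}.$$

Put $b=|x_*|_{Q^{2-s}}$, and let $\lambda_i$ be the eigenvalues of $Q$. We claim that $\|y_t\|_{Q^{2-s}}\le12b$ for all $t$. If this holds before time $t$, the random term of (7) has squared norm at most

$$\frac{(12b)^2}{36d}\sum_i\frac{\lambda_i^{2-s}\lambda_i^s}{(\lambda_i+\gamma)^2}\le4b^2.$$

Thus $x_t$ and $x_{t-1}$ have norm at most $4b$, and the claim follows by induction.

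Finally, every partial sum of the $G_j$ is at most $2/a$ in absolute value. Averaging (7) therefore gives

$$\|\bar x-\mathbb E\bar x\|_Q^2\le\frac1T\cdot\frac{(12b)^2}{36d}\sum_i\frac{4\lambda_i^{1+s}}{(\lambda_i+\gamma)^2}\le\frac{16b^2}T(\mu+\gamma)^{s-1}.\qquad\square$$

**Theorem 2.2 (Gaussian samples and linear solves).** *Let $0<\delta\le1/2$. There are procedures such that, for every $V\in\mathcal V$ and $f\in\mathbb R^d$,*

$$\|\mathrm{Root}(f)-Q^{-1/2}f\|_Q\le\delta|f|,\qquad\|\mathrm{Solve}(f)-Q^{-1}f\|_Q\le\delta|f|_{Q^{-1}}.$$

*The first uses at most $C_\delta(d/m)\sqrt\kappa$ queries, and the second at most $C_\delta(d/m)\kappa^{\max\{1/2,1-s\}}$. In particular, for every $s$, the Gaussian targets in $\mathcal V$ can be sampled to error $\delta$ with $C_\delta(d/m)\sqrt\kappa$ queries.*

*Proof.* It suffices to obtain errors $C\delta$. First let $V$ be quadratic. For Solve, apply Lemma 2.1 with $\gamma=0$ and $T=\lceil\sqrt\kappa/\delta+\kappa^{1-s}/\delta^2\rceil$, and use $Q^{2-s}\preceq Q$.

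For Root, let $u_1,\dots,u_J$ be the points of $\delta\mathbb Z$ in $[\log(\delta\sqrt\mu),\log(1/\delta)]$. Set $\gamma_j=e^{2u_j}$ and $w_j=(2\delta/\pi)e^{u_j}$. Uniformly for $\lambda\in[\mu,1]$,

$$\sqrt\lambda\sum_j\frac{w_j}{\lambda+\gamma_j}=\frac\delta\pi\sum_j\operatorname{sech}\big(u_j-\log\sqrt\lambda\big)=1+O(\delta), \tag{8}$$

because $\operatorname{sech}$ is unimodal, has exponential tails, and integrates to $\pi$.

Apply Lemma 2.1 at each $\gamma_j$ with $T_j=\lceil2/(\delta q_j)\rceil+J^2$, and return $\sum_jw_j\bar x_j$. In the mean, each positive term of (8) is multiplied by a factor in $[1-\delta,1+\delta]$. The bias is therefore $O(\delta)|f|$. Since $\gamma^{s/2}\lambda^{1-s/2}\le\lambda+\gamma$, (6) gives

$$w_j\|\bar x_j-\mathbb E\bar x_j\|_Q\le C\delta|f|/J$$

for every $s$. The total error is $O(\delta)|f|$. Also $1/q_j\le1+e^{-u_j}$ and $J\le C_\delta\log(2\kappa)$, so $\sum_jT_j\le C_\delta\sqrt\kappa$.

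For general $V$, replace a query at $y\ne0$ by

$$\frac{|y|}\tau\, g_s\Big(\frac{\tau y}{|y|}\Big)=Q^{s/2}PQ^{-s/2}\big(Qy+r(y)\big),\qquad|r(y)|\le L\tau|y|.$$

Couple this run with the quadratic run through the same sketches. The quadratic run is a finite linear recursion with independent square-integrable coefficients. By induction, the two outputs differ in $L^2$ by at most $C_{d,m,\kappa,\delta}L\tau|f|$ when $L\tau\le1$. A small enough $\tau$, depending only on known parameters, preserves both bounds.

The Gaussian statement follows by taking $f\sim\mathcal N(0,I)$. $\square$

## 3 An upper bound for each placement

We need one inequality from [6], and include its derivation.

**Lemma 3.1 (One Langevin step).** *Let $\alpha I\preceq\nabla^2V\preceq\beta I$ and $0<h\le1/\beta$. Let $X\sim\nu$ have finite second moment, and suppose $\mathbb E[g\mid X]=\nabla V(X)$. Put $\sigma^2=\mathbb E|g-\nabla V(X)|^2$. For independent $\xi\sim\mathcal N(0,I)$, the law $\nu^+$ of $X^+=X-hg+\sqrt{2h}\,\xi$ satisfies*

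$$W_2^2(\nu^+,\pi)+2h\,\mathrm{KL}(\nu^+\|\pi)\le(1-\alpha h)W_2^2(\nu,\pi)+2h^2(\beta d+\sigma^2). \tag{9}$$

*Proof.* Couple $X$ optimally with $Y\sim\pi$, conditionally independently of $g$. Let $X'=X-hg$ have law $\nu'$, and put $G=\mathbb E|\nabla V(X)|^2$. Strong convexity and smoothness give

$$\begin{aligned}
W_2^2(\nu',\pi)&\le(1-\alpha h)W_2^2(\nu,\pi)-2h\,\mathbb E[V(X)-V(Y)]+h^2(G+\sigma^2),\\
\mathbb EV(X^+)&\le\mathbb EV(X)-\tfrac h2G+\tfrac h2\sigma^2+\beta dh.
\end{aligned}$$

Write $\mathcal H(\nu)=\int\nu\log\nu$. The evolution variational inequality for the heat flow [6, Lemma 5] states that

$$2h\,[\mathcal H(\nu^+)-\mathcal H(\pi)]\le W_2^2(\nu',\pi)-W_2^2(\nu^+,\pi).$$

Since $\mathrm{KL}(\nu^+\|\pi)=\mathcal H(\nu^+)-\mathcal H(\pi)+\mathbb E[V(X^+)-V(Y)]$, these three inequalities yield (9). $\square$

**Theorem 3.2 (Achievable complexity).** *For all $1\le m\le d$, $s\in[0,1]$, and $\varepsilon>0$,*

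$$N_s(\varepsilon)\le C_{\varepsilon,\Gamma}\,\frac dm\,\kappa^{\max\{1/2,\,1-s\}}.$$

*Proof.* Let $\hat g$ be an average of $\lceil2(d/m)\kappa^{1-s}/\delta^2\rceil$ queries. We have $Q^{-s}\preceq Q^{-1}$ and $\operatorname{tr}Q^{s-1}\le d\kappa^{1-s}$. Thus (2) gives

$$\|\hat g(x)-\nabla V(x)\|_{Q^{-1}}\le\delta|\nabla V(x)|_{Q^{-1}}.$$

From $X_0=0$, run

$$X_{t+1}=X_t-h\,\mathrm{Solve}(\hat g(X_t))+\sqrt{2h}\,\mathrm{Root}(\xi_t).$$

Put $Z_t=Q^{1/2}X_t$ and $U(z)=V(Q^{-1/2}z)$, so that $\Gamma^{-1}I\preceq\nabla^2U\preceq\Gamma I$. For $h\le1/\Gamma$, Theorem 2.2 gives

$$Z_{t+1}=Z_t-h\nabla U(Z_t)+\sqrt{2h}\,\xi_t+E_t,\qquad\|E_t\|_I\le C\delta\big(\Gamma\|Z_t\|_I+\sqrt d\big).$$

Let $Z_t'$ follow the same recursion with $E_t=0$. The law proportional to $e^{-U}$ has second moment at most $\Gamma d$. By (9), its squared $W_2$ distance from the law of $Z'_t$ is at most $(\Gamma e^{-ht/\Gamma}+2\Gamma^2h)d$. Choose $h$ and $t_0$, depending only on $(\varepsilon,\Gamma)$, to make this at most $\varepsilon^2d/4$ at $t=t_0$.

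The gradient step is nonexpansive, and $\|Z'_t\|_I\le C_\Gamma\sqrt d$. Hence $D_t=\|Z_t-Z_t'\|_I$ satisfies

$$D_{t+1}\le(1+C_\Gamma\delta)D_t+C_\Gamma\delta\sqrt d.$$

A small $\delta=\delta(\varepsilon,\Gamma)$ gives $D_{t_0}\le\varepsilon\sqrt d/2$. Each of the $t_0$ steps has the stated order of cost. $\square$

## 4 A separation between the query complexities

We first compute how much one sketched vector reveals.

**Lemma 4.1 (Information in a hidden sketch).** *Let $\max\{4,\sqrt d\}\le m\le d$. For $v\ne0$, the vector $w=Pv$ has a density $p(w\mid v)$ that is smooth in $v$ whenever $w\neq0$. Its score has mean zero. With $\hat v=v/|v|$,*

$$\mathbb E\,\langle\Delta,\nabla_v\log p\rangle^2\le\frac{3m|\Delta|^2+d\langle\Delta,\hat v\rangle^2}{|v|^2}\qquad\text{for all }\Delta\in\mathbb R^d. \tag{10}$$

*Proof.* Conditioning on $S\hat v$ gives

$$Pv=a\,v+\sqrt{a/m}\,|v|\,\zeta, \tag{11}$$

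where $ma\sim\chi^2_m$ and $\zeta$ is an independent standard Gaussian vector in $v^\perp$. Multiplying the two densities yields

$$p(w\mid v)=C_{m,d}\,|v|^{1-m}\langle w,v\rangle^{(m-d-1)/2}\exp\Big(-\frac{m|w|^2}{2\langle w,v\rangle}\Big)\mathbf 1_{\{\langle w,v\rangle>0\}}.$$

This vanishes to infinite order as $\langle w,v\rangle\downarrow0$, so it is smooth in $v$.

By scaling, assume $|v|=1$. Differentiation gives

$$\nabla_v\log p=\frac{(ma-m)+(|\zeta|^2-d+1)}2\,v+\sqrt{\frac am}\Big(\frac m2+\frac{m+|\zeta|^2-d-1}{2a}\Big)\zeta.$$

Both terms are centered, and they are uncorrelated by the symmetry $\zeta\mapsto-\zeta$. The radial variance is $(m+d-1)/2\le d$.

The second term is isotropic in $v^\perp$. Size-biasing turns $\chi^2_{d-1}$ into $\chi^2_{d+1}$, and $\mathbb Ea^{-1}=m/(m-2)$. The variance in each tangential direction is therefore

$$\frac{3m}4+\frac{m^2+2(d+1)}{4(m-2)}\le3m.\qquad\square$$

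**A force that vanishes near the mode.** Let $k=\lfloor d/2\rfloor$ and $Q=\operatorname{diag}(\mu I_k,I_{d-k})$, and write $Q^{1/2}x=(z,y)$. Fix a smooth function $\psi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Put $\Psi(y)=\psi(|y|/\sqrt k)$. For $\theta\in[-1,1]^k$, define

$$V_\theta(x)=\tfrac12|z|^2+\tfrac12|y|^2-c_0\,\Psi(y)\sum_{j=1}^k\theta_j\sin z_j. \tag{12}$$

We have $|\nabla\Psi|\le C/\sqrt k$ and $\|\nabla^2\Psi\|\le C/k$. For a small absolute $c_0\le1$, the last term of (12) has Hessian norm at most $1/2$ in the coordinates $(z,y)$, and

$$|\nabla_yV_\theta|\ge\sqrt k/8\qquad\text{whenever }|y|\ge\sqrt k/4. \tag{13}$$

That term vanishes for $|y|\le\sqrt k/4$. Hence $V_\theta\in\mathcal V$, with the same $Q$ for every $\theta$.

For a standard Gaussian $Z$, let

$$\varphi(t)=\frac{\mathbb E[\sin Z\,e^{t\sin Z}]}{\mathbb E\,e^{t\sin Z}}.$$

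This function is odd and increasing, and $\varphi(t)\ge ct$ on $[0,1]$. Under $\pi_\theta$, the $z_j$ are independent given $y$, and

$$\mathbb E_{\pi_\theta}[\sin z_j\mid y]=\varphi(c_0\Psi\theta_j),\qquad\pi_\theta(\Psi=1)\ge\mathbb P(\chi_k^2\ge k/4)\ge\tfrac12. \tag{14}$$

For the second claim, integrate out $z$. This multiplies the Gaussian density of $y$ by $\prod_j\mathbb E\cosh(c_0\Psi\theta_j\sin Z)$, which is largest where $\Psi=1$.

**Theorem 4.2 (Lower bound).** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Suppose $\max\{4,\sqrt d\}\le m\le d$ and*

$$n\le c\min\Big\{\frac dm\,\kappa^{1-s},\ d\Big\}.$$

*Then every $n$-query algorithm, even one that knows $Q$, has for some $\theta$ an output law $\nu_\theta$ with*

$$\operatorname{err}(\nu_\theta)\ge\sqrt{\mu/d}\;W_2(\nu_\theta,\pi_\theta)>\varepsilon_0.$$

*Proof.* A query at $x$ is equivalent to observing $Pv$, where $v=Q^{-s/2}\nabla V_\theta(x)$. The answer at the origin is known, so we may assume $x\ne0$ and hence $v\ne0$. The derivative of $v$ in $\theta_j$ is

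$$\Delta_j=-c_0\big(\mu^{(1-s)/2}\,\Psi\cos z_j\;e_j,\ \ \sin z_j\,\nabla\Psi\big).$$

Consequently,

$$\sum_j|\Delta_j|^2\le C(k\mu^{1-s}+1),\qquad\sum_j\langle\Delta_j,\hat v\rangle^2\le C.$$

All $\Delta_j$ vanish unless $|y|\ge\sqrt k/4$, in which case $|v|^2\ge k/64$ by (13). By (10), the Fisher information about $\theta$ in one query has trace at most $C(m\mu^{1-s}+1)$, wherever the query is made.

Given the algorithm's random seed, let $p_\theta$ be the joint density of the $n$ answers. It is smooth in $\theta$, and its score is a sum of martingale differences. Thus

$$\mathbb E|\nabla_\theta\log p_\theta|^2\le Cn(m\mu^{1-s}+1)\le Cc\,k. \tag{15}$$

Draw the $\theta_j$ independently with density $\cos^2(\pi t/2)$ on $[-1,1]$. The negative prior score $\eta$ has coordinates $\eta_j=\pi\tan(\pi\theta_j/2)$, and $\mathbb E|\eta|^2=\pi^2k$.

Let $X$ be the output and $F(x)=(\sin z_j)_{j\le k}$. The prior density vanishes at the endpoints. Integration by parts in each $\theta_j$, followed by (15), gives

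$$\mathbb E\langle F(X),\eta\rangle=\mathbb E\langle F(X),\nabla_\theta\log p_\theta\rangle\le C\sqrt c\,k.$$

For $Y\sim\pi_\theta$, each term $\eta_j\varphi(c_0\Psi\theta_j)$ is nonnegative. So (14) gives

$$\mathbb E\langle F(Y),\eta\rangle\ge\tfrac k2\,\mathbb E[\eta_1\varphi(c_0\theta_1)]=:c_1k,$$

with an absolute $c_1>0$. Choose $c$ so that $C\sqrt c\le c_1/2$. Since $F$ is $\sqrt\mu$-Lipschitz,

$$\tfrac12c_1k\le\mathbb E\langle F(Y)-F(X),\eta\rangle\le\pi\sqrt{k\mu}\,\sup_\theta W_2(\nu_\theta,\pi_\theta).$$

The theorem follows because $k\ge d/3$. $\square$

Appendix A shows that every placement needs $c\sqrt\kappa-1$ queries in large dimension. After decreasing $\varepsilon_0$, we obtain the exponent for every $s$.

**Corollary 4.3 (The acceleration threshold).** *Fix $0<\varepsilon\le\varepsilon_0$ and $\omega\ge1$. For all $\kappa\ge1$ and $s\in[0,1]$, all $d\ge d_1(\kappa,s,\omega)$, and $d/\omega\le m\le d$,*

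$$c\,\kappa^{\max\{1/2,\,1-s\}}\le N_s(\varepsilon)\le C_{\varepsilon,\Gamma}\,\omega\,\kappa^{\max\{1/2,\,1-s\}}.$$

*For $s\le1/2$, the dependence on the sketch size is also sharp. Whenever $\max\{4,\sqrt d,\kappa^{1-s}\}\le m\le d$, we have $N_s(\varepsilon)=\Theta_{\varepsilon,\Gamma}((d/m)\kappa^{1-s})$.*

*Proof.* Combine Theorems 3.2 and 4.2 with Proposition A.1. Theorem 4.2 also gives $N_s(\varepsilon)\ge1$, which absorbs the term $-1$. $\square$

## 5 Langevin dynamics is optimal under strong growth

We now drop (5) and the sketch structure. Let $\mathcal C$ consist of all $V\in C^2(\mathbb R^d)$ with minimizer $0$ and $\kappa^{-1}I\preceq\nabla^2V\preceq I$. The oracle may be any estimate satisfying (4). The squared normalized error is $W_2^2(\nu,\pi)/(\kappa d)$.

**Theorem 5.1 (Minimax error).** *Let $\omega\ge1$ and $\kappa\ge4$.*

*(a) Run $X_{t+1}=X_t-h_tg(X_t)+\sqrt{2h_t}\,\xi_t$ from $X_0=0$, with $h_t=2\kappa/(t+16\omega\kappa)$. In every dimension, the law $\nu_n$ of $X_n$ satisfies*

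$$\frac{W_2^2(\nu_n,\pi)}{\kappa d}\le\frac{40\,\omega\kappa}{n+16\,\omega\kappa}.$$

*(b) Suppose $d\ge C[\kappa\log(n+\omega\kappa)+(n+\omega\kappa)^2/(\omega\kappa)]$. Every $n$-query algorithm has, on some instance,*

$$\frac{W_2^2(\nu,\pi)}{\kappa d}\ge\frac{c\,\omega\kappa}{n+\omega\kappa}\qquad\text{and}\qquad\mathrm{TV}(\nu,\pi)\ge\frac12.$$

*The instance in (b) is a finite sum $V=M^{-1}\sum_if_i\in\mathcal C$ with $|\nabla f_i-\nabla V|^2\le\omega|\nabla V|^2$ for every $i$ at every point. The bound holds even if the algorithm chooses $i$ and receives $f_i(x)$ and $\nabla f_i(x)$ exactly. The components need not be convex. When $n\le\omega\kappa$, they satisfy $\|\nabla^2f_i\|\le C\omega$.*

*Proof.* (a) Normalize $V(0)=0$. Convexity gives $V(x/2)\le V(x)/2$, so $\mathbb E_\pi e^{V/2}\le2^d$. The entropy inequality then gives

$$\mathbb E|\nabla V(X_t)|^2\le2\,\mathbb EV(X_t)\le4\,\mathrm{KL}(\nu_t\|\pi)+4d.$$

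Put $e_t=(\mathbb E|\nabla V(X_t)|^2-4d)_+$ and $w_t=W_2^2(\nu_t,\pi)$. By (9),

$$w_{t+1}+\tfrac12h_te_{t+1}\le(1-h_t/\kappa)w_t+2\omega h_t^2e_t+10\,\omega dh_t^2.$$

The steps decrease, $h_t\le1/(8\omega)$, and $e_0=0$. Hence $u_t=w_t+\frac12h_{t-1}e_t$ satisfies

$$u_{t+1}\le(1-h_t/\kappa)u_t+10\,\omega dh_t^2,\qquad u_0=w_0\le\kappa d.$$

Induction gives $u_t\le40\,\omega\kappa^2d/(t+16\omega\kappa)$.

(b) Use (12) with $\mu=4/\kappa$. Then $x\mapsto V_\theta(x/\sqrt2)$ belongs to $\mathcal C$. This rescaling preserves relative gradient errors and changes only constants, so we work with $V_\theta$. Put

$$M=\lceil2(n+\omega\kappa)\rceil,\qquad p=\lfloor k/M\rfloor,\qquad b^2=c_2\,\omega\kappa/M,\qquad\Lambda=\sqrt{\mu kp},$$

where $c_2\le1$ is a small absolute constant. Choose $M$ disjoint blocks of $p$ flat coordinates. Give the coordinates in these blocks independent uniform values $\theta_j=\pm b$, and set the other $\theta_j$ to zero. For block $i$, let

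$$\ell_i=b^{-1}\sum_{j\in\text{block }i}\theta_j\sin z_j.$$

Fix a smooth compactly supported function $T_0$ equal to the identity on $[-1,1]$, and put $T(\ell)=\Lambda T_0(\ell/\Lambda)$. Define $H_i=-Mc_0b\,\Psi\,T(\ell_i)$ and

$$f_i=V_\theta+H_i-\frac1M\sum_jH_j=V_0+H_i-c_0b\,\Psi\sum_{j=1}^M\big(\ell_j-T(\ell_j)\big). \tag{16}$$

Here $V_0$ is (12) at $\theta=0$. The $f_i$ average to $V_\theta$. Differentiating in $x$ gives

$$|\nabla H_i|\le CMb\sqrt{\mu p}\le C\sqrt{c_2\omega k},\qquad\|\nabla^2H_i\|\le CMb\big(\mu+\sqrt{\mu p/k}\big).$$

Each $H_i$ vanishes for $|y|\le\sqrt k/4$. For small $c_2$, the first bound and (13) give the claimed relative error. A uniformly random component is thus an oracle satisfying (4). The second bound is at most $C\omega$ when $n\le\omega\kappa$.

Consider an idealized run in which the last sum in (16) contains only the indices queried so far, including the current one. In that run, the signs in the unqueried blocks are independent of the history. By Hoeffding's inequality, an unqueried block has $|\ell_j|\ge\Lambda$ at a given query point with probability at most $2e^{-\mu k/2}$. Unless this happens, the real and idealized answers agree. The two runs therefore agree with probability at least $1-2nMe^{-\mu k/2}\ge0.95$.

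Set $t=\sqrt p\,\varphi(c_0b)\ge cb\sqrt p$. The assumption on $d$ ensures $t\ge50$. The statistic

$$\Phi(z)=\Big[\sum_{i=1}^M\big(t-\ell_i/\sqrt p\big)_+^2\Big]^{1/2}$$

is $1$-Lipschitz in $z$.

Under $\pi_\theta$, given $\Psi=1$, each $\ell_i/\sqrt p$ has mean $t$ and variance at most one. Since $k$ is large, (14) gives $\pi_\theta(\Psi=1)\ge0.95$. By Markov's inequality, $\Phi\le5\sqrt M$ with probability at least $0.9$.

At the idealized output, at least $M/2$ blocks are unqueried. The sum of $\ell_i^2/p$ over them has expectation at most $M$. So for some choice of signs, the real output has

$$\Phi\ge t\sqrt{M/2}-5\sqrt M$$

with probability at least $0.9$. In every coupling of this output with $\pi_\theta$, the two $z$-vectors are then at distance at least $t\sqrt M/2\ge cb\sqrt k$ with probability at least $0.8$. This proves both bounds. $\square$

Take $\omega=1$ and $d\ge C\kappa\log\kappa$. Theorem 5.1 then gives finite sums with $O(1)$-smooth components on which sampling to small constant error needs order $\kappa$ queries. Every sum satisfying the same condition (4) can be minimized with $O(\sqrt\kappa\log(1/\varepsilon))$ queries [18].

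## 6 Discussion

The bias found in [15] has two different meanings. On Gaussian targets it belongs to the algorithm, since Theorem 2.2 reaches any fixed relative accuracy at accelerated cost for every placement. On the class $\mathcal V$, a poor placement loses information that no algorithm can recover. Testing a stochastic gradient sampler only on quadratics can therefore give the wrong exponent of $\kappa$.

The restrictions matter. Theorem 4.2 treats the estimate as a black box: at $s=0$, revealing $S$ lets $\lceil d/m\rceil$ queries recover the exact gradient. The lower bounds need a dimension that grows with $\kappa$, so they do not cover the fixed-dimension limit of [15]. Theorem 3.2 uses the known mode and the comparability of the Hessians, and its dependence on $\varepsilon$ is not optimized. The sharp dependence on $d/m$ for $s>1/2$, and the effect of placement in total variation, remain open.

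## A Why no placement beats the square root

Exact-gradient lower bounds do not apply directly, because the noise in (1) carries information about $Q$. We combine the cutoff in (12) with the classical chain quadratic [11, 13] and a block Krylov reduction in the spirit of [4].

**Proposition A.1.** *There are absolute constants $c,\varepsilon_0>0$ such that $N_s(\varepsilon_0)\ge c\sqrt\kappa-1$ for every $m$ and all $d\ge d_0(\kappa,s)$.*

*Proof.* We may assume $\kappa\ge4$. Let $K=\lfloor\sqrt\kappa/2\rfloor$. Define the $K\times K$ matrix $J$ by

$$u^\top Ju=\sum_{i=1}^K(u_i-u_{i+1})^2,\qquad u_{K+1}=0.$$

It is irreducible and tridiagonal, so its eigenvalues are distinct. They lie in $[K^{-2},4]$.

Redefine $k=K\lfloor d/(2K)\rfloor$, and let $D$ be block diagonal on $\mathbb R^k$ with blocks $J/4$. The functional $\ell(u)=u_1/(2\sqrt K)$ has norm one for $|\cdot|_D$. If $u$ is supported on the first $j\le K$ coordinates, Cauchy–Schwarz gives

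$$|\ell(u)|\le\sqrt{j/K}\,|u|_D. \tag{17}$$

Draw a Haar orthogonal $k\times k$ matrix $O$, write $x=(Ou,y)$, and set

$$V(x)=\tfrac12|u|_D^2+\tfrac12|y|^2-c_0k\,\Psi(y)\sin\big(\ell(u)/\sqrt k\big).$$

As for (12), a small absolute $c_0\le1$ ensures $V\in\mathcal V$. Fix $n$ with $n+1\le c_0^2K/100$, and let $d\to\infty$. We compare the target and the output through

$$\Phi(u)=\ell(u)-\tfrac18c_0|u|_D,$$

which is $2$-Lipschitz for $|\cdot|_D$.

*The target.* The argument for (14) gives $\pi(\Psi=1)\to1$. On this event, $\ell(u)/\sqrt k$ has density proportional to $\exp(-k(t^2/2-c_0\sin t))$. It concentrates at the root of $t=c_0\cos t$, which lies in $(c_0/2,c_0]$. The other $k-1$ whitened coordinates are standard Gaussian. With probability tending to one, $|u|_D^2\le3k$ and $\Phi\ge c_0\sqrt k/4$.

*The output.* Generate $O$ lazily, as in [10]. Given its action on the vectors used so far, it is Haar distributed between their orthogonal complements. The $u$-part of a new query is therefore a linear combination of the earlier $u$-parts of queries and answers and one fresh standard Gaussian vector $\xi_t$.

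By (11), the $u$-part of the answer is a linear combination of $Du$, $e_1$, and $D^{s/2}\xi'_t$, for another fresh standard Gaussian vector $\xi_t'$. Treat the output as query $n+1$. By induction, its $u$-part lies in

$$\mathcal K=\operatorname{span}\big\{D^je_1,\ \ k^{-1/2}D^j\xi_t,\ \ k^{-1/2}D^{j+s/2}\xi'_t\ :\ 0\le j\le n,\ 1\le t\le n+1\big\}.$$

The law of $\mathcal K$ depends on neither the algorithm nor $m$.

By the law of large numbers, the Gram matrix of these generators in the $D$-inner product converges in probability to a block diagonal matrix. There is one block for $e_1$ and one for each Gaussian vector. Every block is positive definite, because $n<K$, the matrix $J$ has $K$ distinct eigenvalues, and $e_1$ is cyclic for $J$. The values of $\ell$ on the Gaussian generators tend to zero.

Hence the norm of $\ell$ on $\mathcal K$ converges in probability to its norm on $\operatorname{span}\{D^je_1:j\le n\}$. By (17), this is at most $c_0/10$. So the output has $\Phi\le0$ with probability tending to one, uniformly over algorithms.

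For large $d$ and some fixed $O$, every coupling of the output with $\pi$ thus has $Q$-distance at least $c_0\sqrt k/8$ with probability at least $1/2$. Since $k\ge d/4$, the error exceeds an absolute constant. $\square$
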